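# Weak kicks in the random phase model: A lower bound on the Thouless time, and thermalization before it

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the random phase model of Kos, Ljubotina and Prosen, $\ell$ spins 1/2 acquire independent uniform phases on their $\mathcal N=2^\ell$ configurations and are kicked by a transverse field $h$. At fixed $h$, those authors found that the averaged spectral form factor $K(t)$ joins the random matrix ramp at the mixing time $t^*\sim h^{-2}\ln\ell$ of a classical Markov chain. We ask how far this extends to weak fields. For $h\le\ell^{-1/2}$ we prove a stretched-exponential lower bound that keeps $K(t)$ exponentially large until a time of order $1/(h^4\ell)$. For $h=\ell^{-\nu}$, the form factor at $t^*$ is at most $\mathcal N^{o(1)}$ if $0<\nu<1/2$ and at least $\mathcal N^{1-o(1)}$ if $\nu>1/2$. The delay occurs even where the system thermalizes. For $\ln\ell/\ell\ll h\le\ell^{-1/2}$ we prove that the averaged spin autocorrelation follows the classical chain past $t^*$, that most eigenstates have vanishing local magnetization, and that they spread over exponentially many configurations. The lower end of this range is optimal up to a factor of order $\ln^2\ell$. We do not prove that the ramp eventually appears in this range.

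## I. Introduction

Since Berry's diagonal approximation [1], the onset of random matrix theory (RMT) in spectral statistics has been tied to classical relaxation. The form factor is approximated by $t$ times a classical return probability, with a factor of two for time reversal. The linear ramp then begins when that probability has equilibrated [2]. For a unitary matrix $V$ multiplied by random phases, the classical dynamics is the Markov chain $|V_{xy}|^2$ [3].

Kos, Ljubotina and Prosen [4] brought this mechanism to spin systems without a classical limit. For their random phase model (RPM) they obtained

$$K(t)\simeq2t\,(1+\lambda^t)^\ell,\qquad \lambda=\cos2h,\qquad t^*=-\ln\ell/\ln\lambda .\tag{1}$$

Reading off the Thouless time $t^*$ from the spectrum of the Markov chain has since become a standard method [5]. Other mechanisms are known to set the Thouless time in circuits with local interactions [6], but the RPM has no spatial structure to support them.

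Equation (1) was derived at fixed $h$. Its authors point out that their expansion deteriorates near $h=0$, the first corrections being suppressed only by about $te^{-h^2\ell}$. One might still expect (1) to survive a resummation, since the golden rule should hold down to much weaker fields. Indeed, the RPM is a Floquet version of the quantum random energy model [7], which is predicted to localize only when the ratio of hopping to disorder is of order $1/(\ell\ln\ell)$ [8].

The rigorous results on that model in Ref. [9] concern extensive energies, away from the centre of the spectrum. The corresponding threshold is known on trees [10], and delocalization has recently been established on lattices of fixed dimension at weak disorder [11]. These results do not give relaxation on the hypercube of spin configurations, whose degree grows with its size.

Here we show that the golden rule does hold almost down to the predicted threshold, while the formula for the Thouless time already fails below $h\sim\ell^{-1/2}$. The failure is caused by configurations all of whose single-flip neighbours are off resonance. They are too rare to affect a spin correlation function. The form factor, however, is a trace over all $2^\ell$ configurations, and it detects them.

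### A. Model and results

We write $x,y,z\in\{0,1\}^\ell$ for configurations, $e_x$ for basis vectors and $|x-y|$ for the Hamming distance. The propagator is

$$U=WV,\qquad V=\big(e^{ih\sigma^{(1)}}\big)^{\otimes\ell},$$

where $W$ is diagonal with independent entries $W_x$, uniform on the unit circle. The operator $VW$ of Ref. [4] is conjugate to $U$ by a diagonal unitary. The law of $U$ is invariant under flips and permutations of the spins. Define

$$K(t)=\mathbb E\,|\mathrm{tr}\,U^t|^2,\qquad M(t)=\mathcal N^{-1}\,\mathbb E\,\mathrm{tr}\big(\sigma_1^{(3)}U^{-t}\sigma_1^{(3)}U^t\big).$$

The classical chain $P_{xy}=|V_{xy}|^2$ predicts $M(t)=\lambda^t$.

Throughout, $\ell$ is sufficiently large, $c$ and $C$ are positive absolute constants that may change from line to line, and $\{\psi_n\}$ is an orthonormal eigenbasis of $U$. We abbreviate

$$\Gamma=h^2\ell,\qquad \Lambda=h\ell .$$

**Theorem 1 (delay of the ramp).** *For $0<h\le\ell^{-1/2}$ and $1\le t\le1/(h^4\ell)$,*

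$$K(t)\ \ge\ \mathcal N\,\ell^{-C}\exp\big(-Ch^2\ell^{3/2}\sqrt t\,\big).\tag{2}$$

*In particular, $K(t)\ge\mathcal N^{1/2}$ for $1\le t\le c/(h^4\ell)$. If $h=\ell^{-\nu}$ with $\nu$ fixed, then $K(\lceil t^*\rceil)\ge\mathcal N^{1-o(1)}$ for $\nu>1/2$, whereas $K(\lceil t^*\rceil)\le\mathcal N^{o(1)}$ for $0<\nu<1/2$.*

**Theorem 2 (thermalization).** *There is a constant $C_0$ such that the following hold for $C_0\ln\ell/\ell\le h\le\ell^{-1/2}$.*

*(a) For $0\le t\le10h^{-2}\ln\ell$,*

$$|M(t)-\lambda^t|\le \frac{C\ln\ell}{h\ell}.$$

*Moreover,*

$$\frac1{\mathcal N}\,\mathbb E\sum_n\langle\psi_n|\sigma_1^{(3)}|\psi_n\rangle^2\le\frac C{\ln\ell}+\frac{C\ln\ell}{h\ell}.$$

*(b) Almost all eigenstate weight is on exponentially small components:*

$$\frac1{\mathcal N}\,\mathbb E\sum_{n,x}|\psi_n(x)|^2\,\mathbf 1\{|\psi_n(x)|^2\ge\mathcal N^{-c}\}\le e^{-ch\ell}.$$

*(c) On average, $K(t)$ stays far below the Poisson value $\mathcal N$ for an exponentially long time:*

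$$\sum_{h^{-2}\le t\le\mathcal N^c}\frac{K(t)}t\le\mathcal N e^{-ch\ell}.$$

For example, at $h=\ell^{-\nu}$ with $1/2<\nu<1$, the spins relax in time $\ell^{2\nu}$, but the ramp cannot begin before $c\,\ell^{4\nu-1}$.

The next statement shows that the lower end of the range in Theorem 2 cannot be reduced by more than a factor of order $\ln^2\ell$. It is a routine application of the fractional moment method [12], given in Appendix C.

**Proposition 3 (localization).** *Fix a small $\epsilon>0$. If $h\le\epsilon/(\ell\ln\ell)$ and $\ell$ is large, then $K(t)\ge(1-C\epsilon)\mathcal N$ and $M(t)\ge1-C\epsilon$ for every $t\ge1$.*

The proofs use the orthonormality of the monomials $W^m=\prod_xW_x^{m_x}$. If each monomial occurs in at most $k$ of the polynomials $F_i$, then Cauchy–Schwarz, applied to each coefficient, gives

$$\mathbb E\Big|\sum_iF_i\Big|^2\le k\sum_i\mathbb E|F_i|^2.\tag{3}$$

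Write $\mathrm{tr}\,U^t=t\sum_{|m|=t}c_mW^m$, so that $K(t)=t^2\sum_{|m|=t}|c_m|^2$. Applying $W_x\,\partial/\partial W_x$ gives $(U^t)_{xx}=\sum_{|m|=t}m_xc_mW^m$. Since $t\le\sum_xm_x^2\le t^2$,

$$\mathcal N\,\mathbb E|(U^t)_{xx}|^2\le K(t)\le t\,\mathcal N\,\mathbb E|(U^t)_{xx}|^2.\tag{4}$$

## II. Traps in configuration space delay the ramp

The idea is as follows. A typical configuration decays at rate $\Gamma$. If all its neighbours are detuned by at least $w$, the rate drops to about $\Gamma^2/w$. This event has probability about $e^{-w\ell}$, and balancing $w\ell$ against $t\Gamma^2/w$ suggests (2). Such traps are analogous to the prelocalized states of disordered conductors [13].

We now prove Theorem 1. Put $\mu=\cos^\ell h$ and $\tau=\tan h$, so that $V_{xy}=\mu(i\tau)^{|x-y|}$.

Keeping only the monomials $W_x^t$ gives $K(t)\ge\mathcal N\mu^{2t}\ge\mathcal Ne^{-2\Gamma t}$. This proves (2) when $\Gamma t\le10\ln\ell$ or $t\le C_1^2\ell$, where $C_1$ is a large constant fixed below. In the remaining case set

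$$w=\max\big(\Gamma\sqrt{t/\ell},\ 1/\ell\big),\qquad\text{so that}\qquad C_1\Gamma\le w\le1 .$$

*Reduction to a star.* Let $B$ consist of a configuration $x$ and its $\ell$ neighbours. Let $U_B=W_BV_B$ be the corresponding principal submatrix. Then $\mathrm{tr}\,U_B^t$ is exactly the part of $\mathrm{tr}\,U^t$ whose monomials are supported in $B$. A nonempty set lies in at most $\ell+1$ such stars, so

$$K(t)\ge\frac{\mathcal N}{\ell+1}\,\mathbb E|\mathrm{tr}\,U_B^t|^2.\tag{5}$$

With $\mathbf 1$ the all-ones vector on the neighbours,

$$V_B=\mu\begin{pmatrix}1&i\tau\mathbf 1^T\\ i\tau\mathbf 1&(1+\tau^2)I-\tau^2\mathbf 1\mathbf 1^T\end{pmatrix}.$$

A global phase does not change $|\mathrm{tr}\,U_B^t|$. We may therefore take $W_x=1$, and we call the other phases $W_1,\dots,W_\ell$.

*The trapping event.* The event that $|1-W_j|\ge w$ for all $j$ has probability at least $(1-w/3)^\ell\ge e^{-w\ell}$. Conditionally on it, the $W_j$ remain independent and $\mathbb E|1-W_j|^{-2}\le C/w$. The variable $W_j/(1-W_j)$ has real part $-1/2$, and its imaginary part is symmetric with variance at most $C/w\le C\ell$. By the Markov and Chebyshev inequalities, with conditional probability at least $1/2$,

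$$\sum_j|1-W_j|^{-2}\le\frac{C\ell}w,\qquad\Big|\sum_j\frac{W_j}{1-W_j}\Big|\le C\ell .\tag{6}$$

We fix phases with all these properties.

*A long-lived eigenvalue.* Consider the vector with entries $1$ at $x$ and $i\tau W_j/(1-aW_j)$ at the neighbours. Substitution shows that it is an eigenvector of $U_B$, with eigenvalue $\zeta=\mu/(a\cos^2h)$, whenever

$$a=\Phi(a):=1+\tau^2+\tau^2\sum_j\frac{aW_j}{1-aW_j}.$$

On the disc $|a-1|\le w/2$ we have $|1-aW_j|\ge|1-W_j|/2$. Hence (6) gives $|\Phi(1)-1|\le C\Gamma$ and $|\Phi'|\le C\Gamma/w$. If $C_1$ is large, $\Phi$ is a contraction of this disc into itself, and its fixed point satisfies $|a-1|\le C\Gamma$.

Write $a\cos^2h=1+s$. Then $s=\sin^2h\sum_jaW_j/(1-aW_j)$ and $|s|\le C\Gamma$. The identity

$$2\,\mathrm{Re}\frac u{1-u}=-1+\frac{1-|u|^2}{|1-u|^2},$$

together with (6), yields

$$|1+s|^2\le1-\ell\sin^2h+C\Gamma^2/w\le\mu^2+C\Gamma^2/w .$$

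Thus the eigenvalue $\zeta_1$ of $U_B$ of largest modulus obeys

$$|\zeta_1|^2\ge e^{-C\Gamma^2/w}\ge e^{-\Gamma/10},\tag{7}$$

again for large $C_1$.

*The other eigenvalues.* On vectors supported on the neighbours and orthogonal to $\mathbf 1$, the matrix $V_B$ acts as $\cos^{\ell-2}h$. The remaining $2\times2$ block has determinant $\cos^{2\ell-2}h$. So the second singular value of $U_B$ is at most $\cos^{\ell-2}h\le e^{-\Gamma/3}$, and the first is at most one.

Weyl's product inequality bounds $|\zeta_1\zeta_2|$ by the product of these two singular values. By (7), all other eigenvalues therefore have modulus at most $e^{-\Gamma/5}|\zeta_1|$. Since $\Gamma t\ge10\ln\ell$, it follows that $|\mathrm{tr}\,U_B^t|\ge|\zeta_1|^t/2$. Inserting this in (5),

$$K(t)\ge\frac{\mathcal N}{8(\ell+1)}\exp\big(-w\ell-Ct\Gamma^2/w\big),$$

which proves (2).

*The exponent $1/2$.* For $\nu>1/2$, the time $\lceil t^*\rceil$ is in the range of (2), and the exponent there is $O(\ell\sqrt{\Gamma\ln\ell})=o(\ell)$.

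For the converse, expand $\mathrm{tr}\,U^t$ over closed sequences of configurations. At most $t!$ sequences give the same monomial, so (3) implies

$$K(t)\le t!\,\mathrm{tr}P^t=t!\,(1+\lambda^t)^\ell .$$

At $t=\lceil t^*\rceil$ we have $(1+\lambda^t)^\ell\le e$. Also $\ln t!=O(\ell^{2\nu}\ln^2\ell)$, which is $o(\ell)$ for $\nu<1/2$. ∎

## III. Weakly kicked spins: The classical chain explains relaxation

From now on we assume the hypothesis of Theorem 2, so $\Gamma\le1$ and $\Lambda\ge C_0\ln\ell$.

The loss of $t!$ above is useless in this regime, because a path stays at each configuration for about $1/\Gamma$ steps. Instead we sum exactly all paths that carry the same monomial. This is a form of the augmented-space representation of disorder [14]. As in derivations of kinetic equations [15], exceptional histories are then discarded using unitarity.

Fix $x$ and expand

$$U^te_x=\sum_mW^mf_{t,m}.$$

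The deterministic vector $f_{t,m}$ is supported on the *visited set* $A_m=\{x\}\cup\mathrm{supp}\,m$. The numbers $|f_{t,m}(y)|^2$ define a probability distribution $\mathsf P_t$ of a set $A$ and a point $y\in A$. We write $\mathsf E_t$ for its expectation. The marginal law of $y$ is $\mathbb E|(U^t)_{yx}|^2$.

One step maps the pair $(m,z)$ injectively to $(m+e_z,z)$, with amplitude $(Vf_{t,m})(z)$. Hence, for any function $\phi$,

$$\mathsf E_{t+1}\,\phi(A,y)=\sum_m\sum_z\phi(A_m\cup\{z\},z)\,|(Vf_{t,m})(z)|^2.\tag{8}$$

All interference therefore takes place within one visited set.

Let $n_v(A)$ be the number of points of $A$ within distance two of $v$. Call $A$ *$b$-sparse* if $n_v(A)\le b$ for every configuration $v$. On a sparse set, one step is almost classical.

**Lemma 1.** *Fix $L\ge1$. Let $A$ be $b$-sparse with $|A|\le3b/h^2$. Let $g$ be a real function with $|g(z)-g(y)|\le G(y)L^{|z-y|}$ for all $y\in A$ and all $z$. Then, for every $f$ supported on $A$,*

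$$\Big|\sum_zg(z)|(Vf)(z)|^2-\sum_y(Pg)(y)|f(y)|^2\Big|\le C_L\,hb\sum_yG(y)|f(y)|^2 .$$

*Proof.* The diagonal entries of $V^\dagger gV$ are $(Pg)(y)$. Let $y\ne y'$ be at distance $d$. By unitarity we may subtract the constant $g(y)$ from $g$ in the $(y,y')$ entry. Since $|V_{zy}|\le h^{|z-y|}$,

$$|(V^\dagger gV)_{yy'}|\le G(y)\sum_z(Lh)^{|z-y|}h^{|z-y'|}=G(y)\,[(1+L)h]^d\,(1+Lh^2)^{\ell-d}.$$

The last factor is at most $e^L$. Summing over $y'\in A\setminus\{y\}$ gives at most $C_LG(y)(hb+h^3|A|)$. Finally use $2|f(y)f(y')|\le|f(y)|^2+|f(y')|^2$ and the Hermiticity of $V^\dagger gV$. ∎

The error $hb$ is small compared with the classical rate $\Gamma$ when $b\ll\Lambda$. The classical motion leads away from any nearby configuration, and this keeps the visited set sparse.

**Lemma 2.** *There is $c_1>0$ such that, for integers $1\le b\le c_1\Lambda$ and $t\le b/h^2$,*

$$\mathsf P_t(A\text{ is not }b\text{-sparse})\le C\ell^42^{-b}.$$

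*Proof.* Put $\chi_v(y)=8^{2-|y-v|}$ and

$$\Psi(A,y)=\sum_{v:\ n_v(A)\ge1}2^{n_v(A)}\,[1+\chi_v(y)].$$

Let $\phi=\Psi$ on $b$-sparse sets and $\phi=2^b$ on all other sets. Then $\phi\le\Psi$ everywhere. A set that is not sparse remains so, and its contribution to (8) is conserved. It thus suffices to bound the growth of $\Psi$ in one step from a sparse set $A$.

Fix $v$ with $n_v(A)\ge1$. Because $\chi_v\ge1$ within distance two of $v$, the $v$-term of $\Psi(A\cup\{z\},z)$ is at most $2^{n_v(A)}[1+g(z)]$, where

$$g=\chi_v\ \text{ on }A,\qquad g=3\chi_v\ \text{ off }A .$$

Lemma 1 applies to $g$, with $L=8$ and $G=3\chi_v$.

Suppose first that $y\in A$ and $|y-v|\le\ell/100$. Flipping one uniformly chosen spin multiplies $\chi_v(y)$ on average by at most $1/8+8/100<1/4$. By Maclaurin's inequality, flipping a uniformly chosen set of $k\ge1$ spins multiplies it on average by at most $4^{-k}$. Since $1-P_{yy}\ge1-e^{-\Gamma}\ge\Gamma/2$,

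$$(Pg)(y)\le\big[P_{yy}+\tfrac34(1-P_{yy})\big]\chi_v(y)\le(1-\Gamma/8)\,\chi_v(y).$$

For small $c_1$, this gain absorbs the error $Chb\,\chi_v(y)$ of Lemma 1.

If instead $|y-v|>\ell/100$, then $(Pg)(y)$ and the error are both at most $C\chi_v(y)\le C8^{-\ell/100}$. So each existing term grows by a factor of at most $1+C8^{-\ell/100}$.

A step creates at most $\ell^2$ new terms, each bounded by $130$. Therefore

$$\mathsf E_{t+1}\phi\le(1+C8^{-\ell/100})\,\mathsf E_t\phi+C\ell^2,\qquad\mathsf E_0\phi\le C\ell^2 .$$

As $t\le\ell^2$, we get $\mathsf E_t\phi\le C\ell^4$, and the claim follows. ∎

*Proof of Theorem 2(a).* Take $b=\lceil10\ln\ell\rceil$ and $g(y)=\ell-2|y-x|$. Then $Pg=\lambda g$, and symmetry gives $\mathsf E_tg=\ell M(t)$.

In (8), apply Lemma 1 to the sparse sets, with $G=1$ and $L=2$. On the other sets use $|g|\le\ell$ and Lemma 2. This gives

$$|\mathsf E_{t+1}g-\lambda\,\mathsf E_tg|\le Chb+C\ell^52^{-b}\le Ch\ln\ell .$$

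Since $1-\lambda=2\sin^2h$, summing the geometric series proves the first bound.

For the second, set $t_1=\lfloor10h^{-2}\ln\ell\rfloor$ and expand $M(t)$ in the eigenbasis. Positivity of the Fejér kernel gives

$$\frac1{\mathcal N}\,\mathbb E\sum_n\langle\psi_n|\sigma_1^{(3)}|\psi_n\rangle^2\le\frac1{t_1}\sum_{|t|<t_1}\Big(1-\frac{|t|}{t_1}\Big)M(t)\le\frac2{t_1(1-\lambda)}+\frac{C\ln\ell}\Lambda .\qquad∎$$

Parts (b) and (c) concern times far beyond the reach of Lemma 2. They follow from the fact that, in individual samples, most of the wave packet becomes exponentially flat.

**Lemma 3.** *There are constants $\delta,c_2\in(0,1)$ such that, with $T=\lfloor\delta/h^2\rfloor$, one can write $U^Te_x=F+R$ with*

$$\mathbb E\|R\|^2\le e^{-c_2\Lambda},\qquad\mathbb E\sum_y|F(y)|^4\le e^{-2\delta\ell}.$$

*Both vectors are homogeneous polynomials of degree $T$ in the phases, and every monomial of $F(y)$ contains $W_y$.*

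We prove Lemma 3 in Appendix A and deduce parts (b) and (c) in Appendix B.

## IV. Conclusion

The classical chain of Ref. [4] predicts both the relaxation of the spins and the onset of the ramp. These two predictions have different ranges of validity. The first holds down to $h\gg\ln\ell/\ell$, within logarithms of the localized regime. The second fails once $h\ll(\ell\ln\ell)^{-1/2}$. In between, the RPM is a thermalizing system in which the ramp cannot begin until long after the classical chain has mixed.

Several questions remain open. i) We have no matching upper bound on the Thouless time. We expect $1/(h^4\ell)$ to be its true order for $h=\ell^{-\nu}$ with $1/2<\nu<1$, but Theorem 2(c) is far from a proof of the ramp. ii) The exponent $c$ in Theorem 2(b) is small, whereas we expect the eigenstates to occupy $\mathcal N^{1-o(1)}$ configurations. iii) In an Ising model with two-body couplings, our traps correspond to configurations in which no local field is resonant. Inequality (5) uses independent phases, so their effect in such models needs a separate argument.

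## V. Appendixes

**Appendix A: The flat part of the wave packet.—** Fix $\delta$ so small that $64^4e^3(2\delta)^{1/4}\le1$. Let $b=\lfloor2c_2\Lambda\rfloor$, with $c_2\le c_1/2$ chosen below. In $T$ steps the classical chain flips each spin independently, with probability $q=(1-\lambda^T)/2\in[0.9\delta,\delta]$.

*An estimate with frozen phases.* Let $Z$ be a set of at most $T$ configurations, possibly empty. Replace $W_z$, for $z\in Z$, by arbitrary fixed numbers of modulus at most one. Expand only in the remaining phases, and put $A_m=\{x\}\cup Z\cup\mathrm{supp}\,m$. This defines a subprobability measure with expectation $\mathsf E_t^Z$. For $\phi\ge0$, Eq. (8) holds with $\le$ in place of equality.

Let $g>0$ change by a factor of at most $1/\delta$ along each edge of the hypercube. Since $P$ is a convolution, $g_t=P^{T-t}g$ has the same property. Also $g_t\ge P_{yy}\,g_{t+1}\ge g_{t+1}/4$. Apply Lemma 1 at each step with $G=g_{t+1}$ and $L=1/\delta$. Subsets of sparse sets are sparse, so we obtain

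$$\mathsf E_T^Z\big[g(y);\,A\text{ is }2b\text{-sparse}\big]\le(1+C_\delta hb)^T(P^Tg)(x)\le e^{\delta\ell/10}(P^Tg)(x).\tag{9}$$

The last inequality holds for small $c_2$, because $hbT\le2c_2\delta\ell$.

*Definition of $F$.* Put $n=4\delta\ell$. Let $F$ consist of those terms $W^mf_{T,m}(y)e_y$ for which

- $A_m$ is $b$-sparse,
- $|A_m|\le n$, and
- $|y-x|\ge\delta\ell/4$.

Then $\mathbb E\|R\|^2$ is the $\mathsf P_T$-probability that one of these conditions fails. Lemma 2 bounds the probability of the first failure by $C\ell^42^{-b}$.

For the second, apply Lemma 1 with $g=1+\mathbf 1_{A^c}$ and $G=L=1$. On $A$ we have $Pg\le1+\Gamma$. Hence, for small $c_2$,

$$\mathsf E_T[2^{|A|};\,A\text{ is }b\text{-sparse}]\le2(1+2\Gamma)^T\le2e^{2\delta\ell}.$$

Sparse sets with $|A|>n$ thus have probability at most $2e^{-\delta\ell/2}$.

For the third, use (9) with $Z=\emptyset$ and $g(y)=2^{-|y-x|}$. Here $(P^Tg)(x)=(1-q/2)^\ell\le e^{-0.45\delta\ell}$. So the probability that $A$ is sparse and $|y-x|<\delta\ell/4$ is at most

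$$2^{\delta\ell/4}e^{\delta\ell/10}e^{-0.45\delta\ell}\le e^{-\delta\ell/10}.$$

Since $C_0\ln\ell\le\Lambda\le\sqrt\ell$, the three bounds sum to at most $e^{-c_2\Lambda}$ when $C_0$ is large.

*The fourth moment.* We bound a fourth moment by second moments with some variables frozen. This is the principle of global hypercontractivity [16], and we prove the form that we need.

Fix $y$ with $|y-x|\ge\delta\ell/4$. Let $u_S$ and $F_S$ be the parts of $(U^T)_{yx}$ and of $F(y)$ whose monomials have support exactly $S$. Call $S$ *admissible* if $\{x\}\cup S$ is $b$-sparse and has at most $n$ points. Then $F_S=u_S$ for admissible $S$, and $F_S=0$ otherwise.

Write $F(y)^2=\sum_ZF_Z\,F(y)$. Each monomial here involves at most $2n$ variables, so it occurs for at most $4^n$ sets $Z$. By (3), and because $F_Z$ depends only on the phases $W_Z$,

$$\mathbb E|F(y)|^4\le4^n\,\mathbb E|F(y)|^2\ \max_{Z:\,F_Z\ne0}\ \sup_{W_Z}\ \mathbb E\big[|F(y)|^2\,\big|\,W_Z\big].\tag{10}$$

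Fix such a set $Z$ and its phases. Parts with different supports $S'$ outside $Z$ are conditionally orthogonal. Hence

$$\mathbb E\big[|F(y)|^2\,\big|\,W_Z\big]\le2^n\sum_{Y\subset Z}\sum_{S'}\mathbb E\big[|u_{Y\cup S'}|^2\,\big|\,W_Z\big],$$

where $S'$ runs over admissible sets disjoint from $Z$.

For $Y'\subset Z$, let $u^{Y'}_{S'}=\sum_{Y\subset Y'}u_{Y\cup S'}$. This is the part with outside support $S'$ of the evolution in which the phases on $Z\setminus Y'$ are set to zero. Inclusion–exclusion gives

$$|u_{Y\cup S'}|^2\le2^n\sum_{Y'\subset Z}|u^{Y'}_{S'}|^2 .$$

The set $\{x\}\cup Z\cup S'$ is $2b$-sparse. We may therefore apply (9) with $g(z)=\delta^{|z-y|}$, for which $g(y)=1$ and $(P^Tg)(x)\le(2\delta)^{|y-x|}$. For each $Y'$ this gives

$$\sum_{S'}\mathbb E\big[|u^{Y'}_{S'}|^2\,\big|\,W_Z\big]\le e^{\delta\ell/10}(2\delta)^{\delta\ell/4}.$$

There are at most $2^n$ choices for each of $Y$ and $Y'$. So (10) becomes

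$$\mathbb E|F(y)|^4\le64^ne^{\delta\ell/10}(2\delta)^{\delta\ell/4}\,\mathbb E|F(y)|^2\le e^{-2\delta\ell}\,\mathbb E|F(y)|^2 .$$

Summing over $y$ proves Lemma 3. ∎

**Appendix B: Exponentially long times.—** For $0<r<1$ define $\mathcal G$, $\beta$, $p$ and $\rho$ by

$$\mathcal G=\big[(1-rU)^{-1}\big]_{xx}=\frac1{1-\beta},\qquad p=1-|\beta|^2,\qquad\rho=2\,\mathrm{Re}\,\mathcal G-1=\frac p{|1-\beta|^2}.$$

We have $\mathrm{Re}\,\mathcal G>1/2$, also for complex $r$ in the unit disc. The Schwarz lemma therefore gives $|\beta|\le r$.

By Cramer's rule, $1-\beta$ is the ratio of $\det(1-rU)$ to its value at $W_x=0$. Thus $\beta$ equals $W_x$ times a function of the other phases. It follows that the part of $-\ln\det(1-rU)=\sum_mc_mr^{|m|}W^m$ of degree $k\ge1$ in $W_x$ is $\beta^k/k$. Hence

$$\sum_mm_x|c_m|^2r^{2|m|}=\sum_{k\ge1}\frac{\mathbb E|\beta|^{2k}}k .$$

Summing over $x$ gives the exact identity

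$$\sum_{t\ge1}\frac{K(t)}t\,r^{2t}=-\mathcal N\,\mathbb E\ln p(r).\tag{11}$$

*The resolvent is determined by short times.* Put $\xi=e^{-\delta\ell}$ and $\varepsilon=e^{-c_2\Lambda/40}$. For large $C_0$ we have $T\le\ell^2\le1/\varepsilon$. Since $\Lambda\le\sqrt\ell$, the number $\xi$ is smaller than any fixed power of $\varepsilon$.

In the sum $\sum_z(U^t)_{xz}F(z)$, every monomial of the $z$-term contains $W_z$ and has degree $t+T$. It therefore occurs in at most $t+T$ terms. By (3), unitarity and Lemma 3, for every $t\ge0$,

$$\mathbb E|\langle e_x,U^tF\rangle|^2\le(t+T)\,\mathbb E\max_z|F(z)|^2\le(t+T)\,\xi .\tag{12}$$

Let $r=1-\eta$ with $\eta_1\le\eta\le\eta_0$, where $\eta_1=\xi^{1/4}$ and $\eta_0=\varepsilon^{22}$. Decompose

$$\mathcal G=\sum_{t<T}r^t(U^t)_{xx}+r^T\sum_{t\ge0}r^t\langle e_x,U^tF\rangle+r^T\langle e_x,(1-rU)^{-1}R\rangle .$$

The first term differs from $\Sigma=\sum_{t<T}(U^t)_{xx}$ by at most $\eta T^2\le\varepsilon^{20}$. The summands of the second term have different degrees, so by (12) its mean square is at most $2\xi/\eta^2\le2\sqrt\xi$.

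For the third term we use the Kolmogorov–Smirnov inequality [17]. For every complex measure $\kappa$ on the unit circle and every $r<1$, it states that

$$\int_0^{2\pi}\Big|\int\frac{d\kappa(\zeta)}{1-re^{i\vartheta}\zeta}\Big|^{1/2}d\vartheta\le C\,\|\kappa\|_{\rm TV}^{1/2}.$$

The rotation $W\to e^{i\vartheta}W$ preserves the ensemble and multiplies $R$ by a phase. The spectral measure of $U$ between $e_x$ and $R$ has total variation at most $\|R\|$. So the square root of the modulus of the third term has mean at most $C\,\mathbb E\|R\|^{1/2}\le C\varepsilon^{10}$.

Altogether $\mathbb E|\mathcal G-\Sigma|^{1/2}\le C\varepsilon^{10}$, and therefore

$$\mathbb P\big(|\mathcal G-\Sigma|>\varepsilon^6\big)\le C\varepsilon^7.\tag{13}$$

Both $\rho\ge0$ and $2\,\mathrm{Re}\,\Sigma-1\le2T$ have mean one. So (13) gives $\mathbb E\min(\rho,2T)\ge1-C\varepsilon^6$, that is,

$$\mathbb E(\rho-2T)_+\le C\varepsilon^6.\tag{14}$$

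We also need an elementary property of the Poisson kernel $\Pi_u(\vartheta)=(1-u^2)/|1-ue^{i\vartheta}|^2$. On the arc $|\vartheta|\le1-u^2$ it is at least $1/[4(1-u^2)]$. Consequently,

$$\int(\Pi_u-L)_+\frac{d\vartheta}{2\pi}\ge\frac1{8\pi}\qquad\text{whenever }1-u^2\le\frac1{8L}.\tag{15}$$

*Proof of Theorem 2(b).* Take $\eta=\eta_1$, and let $e^{i\varphi_n}$ be the eigenvalues of $U$. Under the rotation by $\vartheta$, the variable $\rho$ becomes $\sum_n|\psi_n(x)|^2\,\Pi_r(\vartheta+\varphi_n)$.

The function $(\,\cdot-2T)_+$ is superadditive on nonnegative numbers. By (15), each $n$ with $|\psi_n(x)|^2\ge32T\eta_1$ therefore contributes at least $|\psi_n(x)|^2/(8\pi)$ to the $\vartheta$-average of $(\rho-2T)_+$. Now use (14) and $32T\eta_1\le\mathcal N^{-c}$. ∎

*Proof of Theorem 2(c).* Given $|\beta|$, the variable $\rho$ is $\Pi_{|\beta|}$ at a uniform angle. So (14) and (15) imply

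$$\mathbb P\big(p\le1/(16T)\big)\le C\varepsilon^6 .$$

Apply this bound and (13) at both $r_0=1-\eta_0$ and $r_1=1-\eta_1$. Since $\beta=1-1/\mathcal G$ and $|\mathcal G|\ge1/2$, outside an event of probability $C\varepsilon^6$ we have

$$|\ln p(r_0)-\ln p(r_1)|\le CT\varepsilon^6 .$$

On the exceptional event the left side is at most $\ell$, because $1-r^2\le p\le1$. Hence (11) yields

$$\sum_{t\ge1}\frac{K(t)}t\,\big(r_1^{2t}-r_0^{2t}\big)\le C\mathcal N\varepsilon^5 .$$

All terms are nonnegative, and $r_1^{2t}-r_0^{2t}\ge1/2$ for $1/\eta_0\le t\le1/(10\eta_1)$.

For the remaining times $T\le t\le1/\eta_0$, Eqs. (4) and (12) give $K(t)/t\le2\mathcal N(t\xi+\varepsilon^{40})$. These terms sum to at most $C\mathcal N\varepsilon^{18}$. ∎

**Appendix C: Localization.—** We prove Proposition 3, using the notation of Appendix B. The Cayley transform maps the problem to an Anderson model with Cauchy disorder [18]. Write $W_x=(1+i\omega_x)/(1-i\omega_x)$, so that the $\omega_x$ are independent standard Cauchy variables. With $J=\tan\big(\frac h2\sum_j\sigma_j^{(1)}\big)$, almost surely

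$$(1-U)^{-1}=\tfrac i2\,(1-iJ)(\omega+J)^{-1}(1-i\omega).\tag{16}$$

Let $s=1-1/\ln\ell$. The Taylor coefficients of the tangent lie in $[0,1]$, and powers of $\sum_j\sigma_j^{(1)}$ have nonnegative integer entries. For large $\ell$ we thus have

$$\sum_y|J_{xy}|^s\le\sum_{k\ge1}\big[\ell(h/2)^s\big]^k\le\frac{2\epsilon}{\ln\ell},\qquad\sup_{a\in\mathbb R}\mathbb E|\omega_y-a|^{-s}\le\ln\ell .$$

For a set $Y\ni x$, let $G^Y$ be the inverse of $\omega+J$ restricted to $Y$. Put $\phi_x^Y=G^Ye_x/G^Y_{xx}$. The Schur complement formula gives

$$\phi_x^Y=e_x-\sum_{y\in Y\setminus\{x\}}J_{yx}\,G_{yy}^{Y\setminus\{x\}}\,\phi_y^{Y\setminus\{x\}}.$$

Here $G_{yy}^{Y\setminus\{x\}}=1/(\omega_y-a)$, and neither the real number $a$ nor $\phi_y^{Y\setminus\{x\}}$ depends on $\omega_y$. For $\epsilon\le1/4$, induction on $|Y|$ therefore yields

$$\mathbb E\sum_{z\ne x}|\phi_x^Y(z)|^s\le2\epsilon(1+4\epsilon)\le4\epsilon.\tag{17}$$

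Averaging over $W_x$ gives $\mathbb E|\mathcal G|^2=\mathbb E\,p^{-1}$. Also $p|\mathcal G|^2=\rho=(1-r^2)\|(1-rU)^{-1}e_x\|^2$. Therefore

$$(1-r^2)\sum_{t\ge0}r^{2t}\,\mathbb E|(U^t)_{xx}|^2=\mathbb E\,\frac{|\mathcal G|^2}{\|(1-rU)^{-1}e_x\|^2}.$$

Let $r\to1$. The left side tends to the expected sum of the squared atoms of the spectral measure of $e_x$. By (16), the right side tends to $\mathbb E\,|u(x)|^2/\|u\|^2$, where $u=(1-iJ)\phi_x^Y$ and $Y$ is the whole hypercube. Now

$$1-\frac{|u(x)|^2}{\|u\|^2}\le\min\big(1,\|u-e_x\|^2\big)\le\|u-e_x\|^s .$$

By (17) and $\|J\|\le\epsilon/\ln\ell$, the mean of the last expression is at most $C\epsilon$.

So the largest atom $m_*$ has mean at least $1-C\epsilon$. For every $t$ we have $|(U^t)_{xx}|\ge2m_*-1$, and hence $\mathbb E|(U^t)_{xx}|^2\ge1-C\epsilon$. The claim follows from (4) and from $M(t)\ge2\,\mathbb E|(U^t)_{xx}|^2-1$. ∎
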